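\documentclass{article}
\usepackage[textwidth=375pt,top=1in,footskip=30pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\renewcommand{\labelenumi}{\roman{enumi}.}
\newcommand{\Dist}{\operatorname{Dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\title{Necessary and Sufficient Conditions on Preferences for the Existence of Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
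An agent that learns from preferences needs a policy to aim for. In the Direct Preference Process, a deterministic policy that is optimal in every history is known to exist when the process is finite and the preferences form a total consistent preorder. We determine exactly which preorders give this guarantee in all environments. They are the total preorders for which mixing never reverses a strict preference and never produces a distribution better than both of its components. Some of them cannot be made consistent by any way of breaking ties. For upper semicontinuous preferences we obtain two further results. On finite outcome sets, those that guarantee optimal policies are precisely the ones built from nested layers of expected rewards and constraints on the support. The guarantee also extends to Polish observation spaces, compact action spaces and infinite horizons, under continuous transition dynamics.
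\end{abstract}

\section{Introduction}

In Learning from Preferential Feedback (LfPF), the goal of an agent is communicated through comparisons. Comparisons need not come from a reward function, and so the usual reasons for expecting an optimal policy to exist may not apply. The plan that looks best at the start of an episode can prescribe behaviour that is strictly inferior once a later history has been reached.

\citet{Carr2024} introduced the Direct Preference Process to study this problem. Their main theorem gives a deterministic optimal policy whenever the preferences over trajectory distributions form a total preorder that is \emph{consistent}, meaning that every weak preference survives mixing with a third distribution. The theorem leaves open which other preferences have this property and what such preferences look like. It also requires a finite horizon and finite sets of observations and actions, and its authors pose the extension to infinite sets as an open problem.

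In this paper, we answer these questions. Consistency allows backward induction to break ties arbitrarily, but existence only requires that there be one good way of breaking them. We find such a way by working forward in time: the agent adopts a best plan and keeps it until a strictly better one becomes available. This argument needs less than consistency, and what it needs turns out to be necessary. It also has no use for a final time step.

\textbf{Our Contributions}
\begin{itemize}
\item We prove that a preorder guarantees deterministic optimal policies in all finite environments if and only if it is total, \emph{weakly consistent} and \emph{quasiconvex}. No continuity is assumed, and every failure is visible in a problem with two actions and two steps (Section~\ref{sec:main}).
\item We give an explicit description of all upper semicontinuous preorders on a finite outcome set that guarantee optimal policies, whether deterministic or stochastic. The continuous ones are monotone functions of a single expected reward (Section~\ref{sec:layered}).
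\item We extend the existence theorem, for upper semicontinuous preferences, to infinite observation sets, action sets and horizons. A counterexample shows that semicontinuity cannot be omitted there, even for consistent preferences (Section~\ref{sec:infinite}).
\end{itemize}
Transitivity is assumed throughout. Our necessity results concern guarantees that hold across environments, in the sense of Section~\ref{sec:guarantees}.

\section{Related Work}

\textbf{Preference-based Decision Processes.} The closest result to ours is Theorem~15 of \citet{Carr2024}, restated below as Theorem~\ref{thm:old}. It continues the ordinal dynamic programming of \citet{Mitten1974} and \citet{Sobel1975}. The lexicographic expected utilities of \citet{Hausner1954}, studied in Markov decision processes by \citet{Shakerinava2025}, are total and consistent, so our conditions include them. \citet{Carr2026} treat intransitive pairwise preferences under a long-run average criterion in finite unichain environments. That notion of optimality differs from the one used here, and neither set of results implies the other.

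\textbf{Dynamic Consistency.} Deriving axioms from behaviour in small decision trees is an idea we take from \citet{Hammond1988}, who obtained ordering and independence from consequentialist choice. \citet{Huntley2011} characterize the choice functions whose solution sets are compatible with passing to subtrees or with backward induction. \citet{Marthe2023} and \citet{Pires2025} determine which functionals of the return can be optimized by distributional dynamic programming. On Borel spaces with a finite horizon, \citet{Smid2026} derives dynamic programming equations for criteria that decompose into monotone conditional criteria. These works ask that a given recursion be correct or that whole solution sets agree. We ask only that one policy be optimal in every history, which admits strictly more preferences than consistency does (Example~\ref{ex:predictable}). \citet{Benyamine2026} answer an existence question of a similar kind for uncertainty about the transition kernel.

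\textbf{Switching Strategies.} Following a plan and restarting when it has become too poor is a known way to construct approximately subgame-optimal strategies for expected payoffs in stochastic games \citep{Mashiah2015,Gimbert2023}. Our existence proofs adapt this device to exact optimality and to preferences that have no expected payoff.

\section{Background}

Until Section~\ref{sec:infinite}, $X$ is a non-empty finite set and $\Dist(X)$ is its probability simplex. For $F\subseteq X$ we identify $\Dist(F)$ with the distributions whose support lies in $F$. We write $\delta_x$ for a Dirac distribution, $[A,B]$ for the segment of mixtures of $A$ and $B$, and $u(A)$ for the expectation of $u:X\to\mathbb R$ under $A$.

A \textbf{preorder} $\preceq$ is a reflexive and transitive relation, and it is \textbf{total} if any two elements are comparable. Its strict and symmetric parts are $\prec$ and $\sim$. An element $B$ of a set $K$ is \textbf{greatest} in $K$ if $A\preceq B$ for all $A\in K$. A function $\varphi$ \textbf{represents} $\preceq$ if $A\preceq B$ is equivalent to $\varphi(A)\le\varphi(B)$. A preorder is \textbf{upper semicontinuous} if every set $\{B:A\preceq B\}$ is closed, and \textbf{continuous} if every set $\{B:B\preceq A\}$ is closed as well. By Rader's theorem, an upper semicontinuous total preorder on a second countable space is represented by an upper semicontinuous real function \citep{Rader1963,Bosi2002}.

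\subsection{The Direct Preference Process}

We follow the model of \citet{Carr2024}. Let $\cO$ and $\cA$ be non-empty finite sets of observations and actions, and let $T\in\mathbb N$. The histories of length $t$ form the set $\cH_t=\cO\times(\cA\times\cO)^t$, and the trajectories form $\Omega=\cH_T$. An environment $e=(\rho_0,\rho)$ specifies the law $\rho_0$ of the first observation and the law $\rho(\cdot\mid h,a)$ of the observation that follows action $a$ in history $h$. A policy $\pi$ assigns a distribution over actions to each history. It is deterministic if all of these are Dirac distributions.

The law of the trajectory when $\pi$ is run from $h$ is denoted by $D^\pi(h)$. Thus $D^\pi(\omega)=\delta_\omega$ for $\omega\in\Omega$, and for shorter histories
\begin{equation}\label{eq:rec}
\begin{aligned}
D^\pi(h)&=\sum_a\pi(a\mid h)\,D^\pi(h\cdot a),\\
D^\pi(h\cdot a)&=\sum_o\rho(o\mid h,a)\,D^\pi(h\cdot(a,o)).
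\end{aligned}
\end{equation}
Let $K(h)$ be the set of all $D^\pi(h)$ as $\pi$ varies. A history is \emph{attainable} if some policy reaches it with positive probability from $\rho_0$, and $\Omega^e$ is the set of attainable trajectories.

\begin{definition}
A \textbf{Direct Preference Process} is a tuple $(\cO,\cA,T,e,\preceq)$, where $\preceq$ is a relation on $\Dist(\Omega)$. A policy $\pi$ is \textbf{optimal at $h$} if $D^\pi(h)$ is greatest in $K(h)$. It is \textbf{optimal} if it is optimal at every attainable history.
\end{definition}

Only the restriction of $\preceq$ to $\Dist(\Omega^e)$ matters for optimality. A preorder is \textbf{consistent} if $A\preceq B$ implies $\alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C$ for all $C$ and $\alpha\in(0,1)$.

\begin{theorem}[\citealp{Carr2024}]\label{thm:old}
Suppose that $\preceq$ is a total consistent preorder on $\Dist(\Omega^e)$. Then a deterministic optimal policy exists. Moreover, a policy $\pi$ is optimal if
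\begin{equation}\label{eq:bellman}
D^\pi(h\cdot a)\preceq D^\pi(h)
\end{equation}
for every action $a$ and attainable history $h$ of length less than $T$.
\end{theorem}

\section{Guarantees Across Environments}\label{sec:guarantees}

A particular process can have an optimal policy for reasons unrelated to the structure of its preferences. For example, it may have only one action. The strength of Theorem~\ref{thm:old} is that its hypothesis works regardless of how the environment produces the outcomes being compared. The next definition isolates this property.

\begin{definition}
Let $\preceq$ be a preorder on $\Dist(X)$. A Direct Preference Process has \textbf{outcomes in $(X,\preceq)$} if there is a map $\psi:\Omega^e\to X$ such that the process ranks distributions over $\Omega^e$ as $\preceq$ ranks their images under $\psi$. We say that $\preceq$ \textbf{guarantees (deterministic) optimal policies} if every such process has a (deterministic) optimal policy.
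\end{definition}

Preferences over whole trajectories are the case in which $X=\Omega^e$ and $\psi$ is the identity. Taking images commutes with mixing, so Theorem~\ref{thm:old} shows that total consistent preorders guarantee deterministic optimal policies. For converse statements we need only the following processes. We may assume that $X$ has distinct elements $x_1,x_2$, since everything is trivial when $|X|=1$.

\begin{example}[Test Processes]
Given $A,B,C\in\Dist(X)$ and $\alpha\in(0,1)$, the \emph{test process} $P(A,B,C,\alpha)$ has $\cO=X$, two actions, $T=2$ and a fixed initial observation. Its outcome is the final observation. Either first action leads to $x_1$ with probability $\alpha$ and to $x_2$ otherwise. After $x_2$, both actions produce an outcome with law $C$. After $x_1$, one action produces $A$ and the other produces $B$. We call the two attainable histories of length one that end in $x_1$ the \emph{choice histories}. The outcome laws available at either of them form the segment $[A,B]$.
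\end{example}

\section{Exact Conditions for Optimal Policies}\label{sec:main}

\textit{\textbf{Q1:} Which preorders guarantee deterministic optimal policies?}

The answer involves two properties.

\begin{definition}
A preorder $\preceq$ on $\Dist(X)$ is:
\begin{enumerate}
\item \textbf{weakly consistent} if for all $A,B,C$ and $\alpha\in(0,1)$,
\[A\prec B\implies\alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C.\]
\item \textbf{quasiconvex} if for all $A,B$ and $\alpha\in(0,1)$,
\[A\preceq B\implies\alpha A+(1-\alpha)B\preceq B.\]
\end{enumerate}
\end{definition}

Consistency implies both, the second by taking $C=B$. Weak consistency allows a tie to turn into a strict preference after mixing, in a direction that depends on $C$. One might suspect that such ties can be broken in advance, so that Theorem~\ref{thm:old} applies after all. The next example rules this out.

\begin{example}[Predictability]\label{ex:predictable}
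Fix $1\le k<|X|$, and suppose that the goal is to narrow the outcome down to at most $k$ possibilities. Let $\preceq$ be represented by the indicator of $|\supp A|\le k$. Then $\preceq$ is total, weakly consistent, quasiconvex and upper semicontinuous. However, no total consistent preorder preserves all of its strict preferences. In particular, no scalar or lexicographic expected reward does.
\end{example}
\begin{proof}
If $A\prec B$, then $|\supp A|>k$, so every mixture giving positive weight to $A$ has the lowest value. This proves weak consistency. A proper mixture has value one only if both components do, which proves quasiconvexity. The distributions of value one form a closed set.

Now take $A$ and $B$ with supports of size $k$ whose union has size $k+1$. Their midpoint $M$ is strictly worse than both. Given a total consistent preorder $\preceq'$, we may assume by symmetry that $A\preceq'B$. Mixing with $A$ gives $A\preceq'M$, so $\preceq'$ does not preserve $M\prec A$.
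\end{proof}

\begin{theorem}\label{thm:main}
For a preorder $\preceq$ on $\Dist(X)$, the following are equivalent:
\begin{enumerate}
\item $\preceq$ is total, weakly consistent and quasiconvex.
\item $\preceq$ guarantees deterministic optimal policies.
\item Every test process has a deterministic optimal policy.
\end{enumerate}
If $\preceq$ is upper semicontinuous, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item Every test process has an optimal policy, possibly stochastic.
\end{enumerate}
In particular, a Direct Preference Process has a deterministic optimal policy whenever its preferences on $\Dist(\Omega^e)$ form a preorder satisfying (i).
\end{theorem}

We first record the versions of our two properties for finite mixtures.

\begin{lemma}\label{lem:mix}
Let $\preceq$ be a total preorder, and let $\alpha_1,\dots,\alpha_n\ge0$ sum to one.
\begin{enumerate}
\item If $\preceq$ is quasiconvex, then $\sum_i\alpha_iA_i\preceq A_j$ for some $j$.
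\item If $\preceq$ is weakly consistent and for each $i$ either $A_i=B_i$ or $A_i\prec B_i$, then $\sum_i\alpha_iA_i\preceq\sum_i\alpha_iB_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by induction on $n$. For (ii), replace $A_i$ by $B_i$ one index at a time. Each replacement is a weak improvement, and $\preceq$ is transitive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{(i) $\Rightarrow$ (ii).} The three properties pass to the induced relation on $\Dist(\Omega^e)$, which we also denote by $\preceq$. By backward induction in \eqref{eq:rec}, each element of $K(h)$ is a mixture of the finitely many distributions $D^\sigma(h)$ with $\sigma$ deterministic. Here we use that the continuations after different observations can be chosen independently. By Lemma~\ref{lem:mix}(i), for each attainable $h$ some deterministic policy is optimal at $h$.

List the attainable histories in order of non-decreasing length. Suppose that a deterministic policy $\pi$ is not optimal at one of them, $h$. Choose a deterministic $\sigma$ with $D^\pi(h)\prec D^\sigma(h)$. Let $\pi'$ agree with $\sigma$ at $h$ and its extensions, and with $\pi$ elsewhere.

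Consider a history $h'$ that precedes $h$ in the list. It is not an extension of $h$. Started from $h'$, the two policies pass through $h$ with the same probability $p$, and they behave identically on trajectories that avoid $h$. Hence, for a common distribution $C$,
\[
D^\pi(h')=pD^\pi(h)+(1-p)C,\qquad D^{\pi'}(h')=pD^\sigma(h)+(1-p)C.
\]
Lemma~\ref{lem:mix}(ii) gives $D^\pi(h')\preceq D^{\pi'}(h')$. So $\pi'$ is strictly better at $h$ and at least as good at every earlier history in the list. It is therefore strictly higher in the lexicographic preorder that the list defines on policies. There are finitely many deterministic policies, so repeating this step ends at an optimal one.

\textit{(ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv)} is immediate.

\textit{(iii) $\Rightarrow$ (i).} At a choice history of $P(A,B,C,\alpha)$, a deterministic optimal policy produces $A$ or $B$. Thus every segment $[A,B]$ has an endpoint that is greatest in it. This gives totality and, by transitivity, quasiconvexity. If $A\prec B$, the policy must produce $B$ at both choice histories. Its optimality at the initial history then gives $\alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C$.

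\textit{(iv) $\Rightarrow$ (i), assuming upper semicontinuity.} Fix $A,B$ such that $A$ is not greatest in $[A,B]$, and put $E_r=(1-r)A+rB$. The set of $r\in[0,1]$ for which $E_r$ is greatest in $[A,B]$ is non-empty by (iv) and closed by semicontinuity. Let $s>0$ be its minimum. By transitivity, $E_s$ is the only greatest element of $[A,E_s]$. An optimal policy for $P(A,E_s,C',\beta)$ must therefore produce $E_s$ at both choice histories, and so
\begin{equation}\label{eq:forced}
\beta A+(1-\beta)C'\preceq\beta E_s+(1-\beta)C'
\quad\text{for all $C'$ and $\beta\in(0,1)$.}
\end{equation}
Fix $C$ and $\alpha\in(0,1]$, and put $M_r=\alpha E_r+(1-\alpha)C$. For $\varepsilon\in(0,1)$ and $0\le r\le1-\varepsilon$,
\[
E_r=\varepsilon A+(1-\varepsilon)E_{r/(1-\varepsilon)},\qquad
E_{r+\varepsilon s}=\varepsilon E_s+(1-\varepsilon)E_{r/(1-\varepsilon)}.
\]
Thus \eqref{eq:forced} with $\beta=\alpha\varepsilon$ gives $M_r\preceq M_{r+\varepsilon s}$. Given $0\le r<r'<1$, take $\varepsilon=(r'-r)/(ns)$ with $n$ so large that $r'\le1-\varepsilon$. Chaining $n$ steps gives $M_r\preceq M_{r'}$. Letting $r'\to1$ and using semicontinuity, we find that $M_r\preceq M_1$ for every $r$.

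The case $\alpha=1$ shows that $B$ is greatest in $[A,B]$. So every segment has a greatest endpoint, and totality and quasiconvexity follow as before. If $A\prec B$, then $A$ is not greatest, and $M_0\preceq M_1$ is the conclusion of weak consistency.
\end{proof}

\begin{example}[The Hypotheses Are Needed]\label{ex:needed}
Identify $\Dist(\{0,1\})$ with the probability $p$ of outcome $1$. The indicator of $0<p<1$ represents a preorder that is weakly consistent but not quasiconvex. The indicator of $p\ne1/2$ represents one that is quasiconvex but not weakly consistent: $1/2\prec1$, yet mixing equally with $0$ gives $1/4\succ1/2$.

The second preorder nevertheless guarantees stochastic optimal policies. At each attainable history, $p$ is a polynomial in the action probabilities. It either equals $1/2$ for all policies or differs from $1/2$ for almost all of them, so almost every policy is optimal. Hence (iv) does not imply (i) without semicontinuity.
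\end{example}

\subsection{Optimality Equations}

The one-step criterion \eqref{eq:bellman} cannot be extended beyond consistent preorders. If $A\preceq B$, a policy that produces $B$ at both choice histories of $P(A,B,C,\alpha)$ satisfies \eqref{eq:bellman}. If this makes it optimal, then $\alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C$. For our larger class, a correct recursion is obtained by retaining all tied distributions, as in the set-valued backward induction of \citet{Huntley2011}.

\begin{corollary}
Let $\preceq$ be a total, weakly consistent, quasiconvex preorder on $\Dist(\Omega^e)$. Put $S(\omega)=\{\delta_\omega\}$ for $\omega\in\Omega^e$. For a shorter attainable history $h$, let $S(h)$ consist of the greatest elements of
\begin{equation}\label{eq:setvalued}
\Big\{\sum_{o:\,\rho(o\mid h,a)>0}\rho(o\mid h,a)D_o\;:\;a\in\cA,\ D_o\in S(h\cdot(a,o))\Big\}.
\end{equation}
Then $S(h)$ is non-empty and equals the set of $D^\pi(h)$ for deterministic policies $\pi$ that are optimal at $h$ and at all of its attainable extensions.
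\end{corollary}
\begin{proof}
By backward induction, \eqref{eq:setvalued} is the set of $D^\pi(h)$ for deterministic $\pi$ that are optimal at all attainable proper extensions of $h$. By Theorem~\ref{thm:main}, it contains a greatest element of $K(h)$. Hence a member of \eqref{eq:setvalued} is greatest in that set exactly when it is greatest in $K(h)$.
\end{proof}

\section{Layered Objectives}\label{sec:layered}

Theorem~\ref{thm:main} tests a given preference relation. A designer would also like to know which objectives are available.

\textit{\textbf{Q2:} What form can an upper semicontinuous objective take if it guarantees optimal policies?}

We show that there are two building blocks. One is expected reward, and the other is a constraint on the support, as in Example~\ref{ex:predictable}.

\begin{definition}
Let $F$ be a proper subset of $X$, possibly empty. Call a distribution \emph{inner} if it lies in $\Dist(F)$, and \emph{outer} otherwise. A \textbf{score for $F$} is a function $s:\Dist(X)\to\mathbb R$ of one of two kinds:
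\begin{itemize}
\item[(R)] $s(A)=u(A)$, where $F$ is the set of maximizers of $u:X\to\mathbb R$.
\item[(S)] $s(A)$ is the indicator of $\supp A\in\Sigma$, where $\Sigma$ is a non-empty family of subsets of $X$ such that $G\in\Sigma$ and $G'\subseteq G\cup F$ imply $G'\in\Sigma$.
\end{itemize}
A function $\varphi:\Dist(X)\to\mathbb R$ is \textbf{layered} if $|X|=1$, or if there are a proper subset $F$ and a score $s$ for $F$ such that:
\begin{enumerate}
\item On outer distributions, $\varphi$ is a non-decreasing function of $s$.
\item $\varphi(A)\le\varphi(B)$ whenever $A$ is outer and $B$ is inner.
\item If $F$ is non-empty, the restriction of $\varphi$ to $\Dist(F)$ is layered.
\end{enumerate}
\end{definition}

\begin{example}[Safety First]
Let $F$ be a non-empty proper set of safe outcomes and let $v:F\to[0,1]$. Put $\varphi(A)=A(F)$ if $A(F)<1$, and $\varphi(A)=1+\min\{v(A),1/2\}$ otherwise. The agent first maximizes the probability of safety, and once safety is certain it pursues $v$ up to an aspiration level. This function is layered, with the indicator of $F$ as its outer reward. The objective of Example~\ref{ex:predictable} has a single layer of kind (S), with $F=\emptyset$.
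\end{example}

\begin{theorem}\label{thm:layered}
For an upper semicontinuous preorder $\preceq$ on $\Dist(X)$, the following are equivalent:
\begin{enumerate}
\item $\preceq$ guarantees optimal policies.
\item $\preceq$ is total and weakly consistent.
\item $\preceq$ is represented by a layered function.
\end{enumerate}
When they hold, $\preceq$ is quasiconvex and guarantees deterministic optimal policies.
\end{theorem}

The two kinds of layer come from the following alternative, which requires no continuity.

\begin{lemma}\label{lem:alt}
Let $\preceq$ be a total, weakly consistent preorder on $\Dist(X)$. At least one of the following holds:
\begin{itemize}
\item[(a)] There is a non-constant $u:X\to\mathbb R$ such that $A\prec B$ implies $u(A)\le u(B)$.
\item[(b)] All distributions with full support are equivalent.
\end{itemize}
\end{lemma}
\begin{proof}
Let $V$ be the space of vectors in $\mathbb R^X$ whose coordinates sum to zero, and consider the convex cone generated by $\{B-A:A\prec B\}$. If this cone is not all of $V$, then some non-zero linear functional on $V$ is non-negative on it. That functional is given by a non-constant $u$, and (a) holds.

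Otherwise, let $Z\neq Z'$ have full support, and write $Z'-Z=\sum_{i=1}^mt_i(B_i-A_i)$ with $t_i>0$ and $A_i\prec B_i$. Travel from $Z$ to $Z'$ in $n$ rounds, each made up of the $m$ steps $(t_i/n)(B_i-A_i)$. Every point visited is within $\sum_it_i/n$ of $[Z,Z']$ in the maximum norm. For large $n$, all of its coordinates therefore exceed $\max_it_i/n$. A step of type $i$ then has the form
\[
\varepsilon A_i+(1-\varepsilon)C\ \longmapsto\ \varepsilon B_i+(1-\varepsilon)C,
\]
where $\varepsilon=t_i/n<1$ and $C$ is a distribution. Each step is a weak improvement, so $Z\preceq Z'$. Exchanging $Z$ and $Z'$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
\textit{(i) $\Rightarrow$ (ii)} is contained in Theorem~\ref{thm:main}.

\textit{(ii) $\Rightarrow$ (iii).} By Rader's theorem, some function $\varphi$ represents $\preceq$. We show by induction on $|X|$ that every such function is layered. The hypotheses pass to each face $\Dist(F)$. So for $|X|\ge2$ it suffices to find $F$ and $s$ that meet the first two requirements of the definition.

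Suppose that Lemma~\ref{lem:alt}(a) holds. By totality, $u(A)<u(B)$ implies $A\preceq B$. Let $F$ be the set of maximizers of $u$, and fix $x\in F$. Inner distributions are then at least as good as outer ones. If $B$ is outer and $u(A)\le u(B)$, then $A\preceq(1-\varepsilon)B+\varepsilon\delta_x$ for all $\varepsilon\in(0,1)$, and semicontinuity gives $A\preceq B$. Thus $\varphi$ is a non-decreasing function of $u$ on outer distributions, and we have a layer of kind (R).

Suppose now that (a) fails, and let $I$ have full support. By (b) and semicontinuity, $I\preceq A$ for every $A$. Put $U=\{A:I\prec A\}$. The supports of the members of $U$ cover $X$. Indeed, $A\prec B$ implies $B\in U$, so if those supports all lay in a non-empty proper subset, its indicator would satisfy (a). Choose $B_1,\dots,B_m\in U$ whose average $\bar B$ has full support, and let $J$ be a worst one among them. We apply Lemma~\ref{lem:mix}(ii) in three steps.

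First, let $A\in U$ and $\supp A'\subseteq\supp A$, so that $A=\varepsilon A'+(1-\varepsilon)C$ for some $\varepsilon\in(0,1)$ and some $C$. If $A'\notin U$, then $A'\prec B_i$ for all $i$, and
\[
A\preceq\varepsilon\bar B+(1-\varepsilon)C\sim I,
\]
which is a contradiction. Hence $U=\{A:\supp A\in\Sigma\}$ for a non-empty family $\Sigma$ that is closed under taking subsets and does not contain $X$.

Second, if $A\prec J$, then $A\prec B_i$ for all $i$, so $A\preceq\bar B\sim I$. Hence $J\preceq A$ for every $A\in U$.

Third, let $F$ be the union of the supports of all distributions strictly better than $J$. We claim that $G\cup F\in\Sigma$ for all $G\in\Sigma$. This is clear if $F$ is empty. Otherwise, choose $E_1,\dots,E_l\succ J$ whose average $\bar E$ has support $F$. Then $J\preceq\bar E$, so $F\in\Sigma$. This proves the claim for $G\subseteq F$ and shows that $F\ne X$. If $G\not\subseteq F$, a distribution $A$ with support $G$ lies in $U$ and is not strictly better than $J$. So $A\sim J\prec E_i$ for all $i$, whence $A\preceq(A+\bar E)/2$ and $G\cup F\in\Sigma$.

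Thus $\Sigma$ defines a score of kind (S) for $F$. An outer distribution is equivalent to $J$ if its support is in $\Sigma$, and to $I$ otherwise. Inner distributions lie in $U$, so they are at least as good as $J$. Both requirements are met.

\textit{(iii) $\Rightarrow$ (i).} By Theorem~\ref{thm:main}, it suffices to verify weak consistency and quasiconvexity, which also proves the last assertion. We use induction on $|X|$. Note that a proper mixture is inner exactly when both components are, and that inner distributions have the maximal score.

Let $A\prec B$, and put $A'=\alpha A+(1-\alpha)C$ and $B'=\alpha B+(1-\alpha)C$. Either $B$ is inner, or both $A$ and $B$ are outer and $s(A)<s(B)$. If $A'$ is inner, then so are $A$, $B$ and $C$, and the inductive hypothesis applies. If $A'$ is outer and $B'$ is inner, then $A'\preceq B'$ by definition. If both are outer, it suffices to show that $s(A')\le s(B')$. For kind (R), this follows from $s(A)\le s(B)$ by linearity. For kind (S), suppose that $s(A')=1$. Then $\supp A$ and $\supp C$ lie in $\Sigma$. Since $s(A)=1$, $B$ must be inner, and so $\supp B'\subseteq\supp C\cup F$ lies in $\Sigma$.

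Finally, let $M$ be a proper mixture of any $A$ and $B$. We need $\varphi(M)\le\max\{\varphi(A),\varphi(B)\}$. If both are inner, this is the inductive hypothesis. If exactly one is inner, it holds because $M$ is outer. If both are outer, it follows from $s(M)\le\max\{s(A),s(B)\}$.
\end{proof}

\subsection{Connection to Expected Reward}

Layers are needed only for discontinuous preferences. Under continuity, the mere existence of optimal policies implies that a single reward function can be used to find them.

\begin{corollary}
A continuous preorder on $\Dist(X)$ guarantees optimal policies if and only if it is represented by $A\mapsto g(u(A))$ for some $u:X\to\mathbb R$ and non-decreasing $g$. In that case, in every environment, any policy that maximizes the expectation of $u$ at all attainable histories is optimal.
\end{corollary}
\begin{proof}
A preorder of this form satisfies Theorem~\ref{thm:main}(i). Conversely, a continuous preorder that guarantees optimal policies is total and weakly consistent, so Lemma~\ref{lem:alt} applies. In case (b), continuity makes all distributions equivalent, and we take $u$ constant. In case (a), $u(A)<u(B)$ implies $A\preceq B$. If $u(A)=u(B)$, we can either perturb $B$ to raise $u$ or perturb $A$ to lower it, so $A\preceq B$ by continuity. Any representation is therefore a non-decreasing function of $u$. The last claim holds because $g$ is non-decreasing.
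\end{proof}

\section{Optimal Policies in Infinite Processes}\label{sec:infinite}

We now let $\cO$ and $\cA$ be non-empty Polish spaces, $T\in\mathbb N\cup\{\infty\}$, and $\rho$ a Borel transition kernel. The space $\Omega=\cO\times(\cA\times\cO)^T$ has the product topology, and $\Dist(\Omega)$ is the space of Borel probability measures with the weak topology. Let $\cH$ be the disjoint union of the $\cH_t$ over finite $t\le T$. Policies are universally measurable kernels, as in \citet{Bertsekas1978}, and $D^\pi(h)$ is given by the Ionescu-Tulcea theorem. Since individual histories may all have probability zero, in this section a policy is called optimal only if it is optimal at \emph{every} $h\in\cH$.

\textit{\textbf{Q3:} Do our conditions still guarantee an optimal policy in such a process?}

An obvious requirement is that each $K(h)$ have a greatest element. This is not enough, even under the hypothesis of Theorem~\ref{thm:old}.

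\begin{proposition}
There is a process with countably many observations, two actions, $T=2$ and a total consistent preorder in which every $K(h)$ has a greatest element but no policy is optimal.
\end{proposition}
\begin{proof}
Let $\cO=\{1,2,\dots\}$ and $\cA=\{0,1\}$, and let every observation equal $n$ with probability $2^{-n}$ regardless of the past. The outcome is $(o_1,a_1)$. For an outcome law $A$, put $\varphi(A)=2$ if $\supp A$ is a finite subset of $\cO\times\{1\}$. Put $\varphi(A)=0$ if $\supp A$ contains infinitely many points of $\cO\times\{1\}$, and $\varphi(A)=1$ otherwise. A proper mixture of $A$ and $C$ has value $\min\{\varphi(A),\varphi(C)\}$, so the preorder is consistent. Greatest elements exist because $\varphi$ takes finitely many values. Optimality at the histories of length one forces $a_1=1$ with probability one. This gives value $0$ at an initial history, whereas always selecting action $0$ gives value $1$.
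\end{proof}

Upper semicontinuity removes this obstruction.

\begin{theorem}\label{thm:infinite}
Let $\preceq$ be an upper semicontinuous, total, weakly consistent preorder on $\Dist(\Omega)$.
\begin{enumerate}
\item A deterministic optimal policy exists if and only if $K(h)$ has a greatest element for every $h\in\cH$.
\item If $\cA$ is finite, or if $\cA$ is compact and $(h,a)\mapsto\rho(\cdot\mid h,a)$ is weakly continuous, then a deterministic Borel optimal policy exists.
\end{enumerate}
\end{theorem}

Totality and weak consistency remain necessary for a guarantee across environments, because the proof of (iv) $\Rightarrow$ (i) in Theorem~\ref{thm:main} applies unchanged to a Polish outcome space.

For the rest of the section, assume the hypotheses of Theorem~\ref{thm:infinite} on $\preceq$, and fix an upper semicontinuous representation $\varphi$. Each non-trivial segment is a copy of $\Dist(\{0,1\})$, so Theorem~\ref{thm:layered} shows that $\preceq$ is quasiconvex. Lemma~\ref{lem:mix} did not use finiteness of $X$ and remains available. We need two further lemmas, both proved in Appendix~\ref{ap:proofs}. The first extends Lemma~\ref{lem:mix} to integrals, and the second supplies a measurable family of plans.

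\begin{lemma}\label{lem:integral}
Let $z\mapsto A_z$ and $z\mapsto B_z$ be measurable maps from a probability space $(Z,\lambda)$ to $\Dist(\Omega)$.
\begin{enumerate}
\item If $\varphi(A_z)<c$ almost surely, then $\varphi(\int A_z\,d\lambda)<c$.
\item If almost surely $A_z=B_z$ or $A_z\prec B_z$, then $\int A_z\,d\lambda\preceq\int B_z\,d\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:plans}
Suppose that every $K(h)$ has a greatest element. Then there are a Polish space $\Theta$, a Borel map $f:\Theta\times\cH\to\cA$ and a universally measurable map $\theta^\star:\cH\to\Theta$ such that, for each $h$, the deterministic policy $f(\theta^\star(h),\cdot)$ is optimal at $h$. Under either hypothesis of Theorem~\ref{thm:infinite}(ii), the greatest elements exist and $\theta^\star$ can be chosen Borel.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The ``only if'' direction of (i) is immediate. For the rest, apply Lemma~\ref{lem:plans} and write $D^\theta$ for the distributions induced by $f(\theta,\cdot)$. The map $(\theta,h)\mapsto D^\theta(h)$ is Borel. Define the \emph{current plan} $p(h)$ by $p(h)=\theta^\star(h)$ on $\cH_0$ and, for $h'=h\cdot(a,o)$,
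\[
p(h')=\begin{cases}
\theta^\star(h')&\text{if }D^{p(h)}(h')\prec D^{\theta^\star(h')}(h'),\\
p(h)&\text{otherwise.}
\end{cases}
\]
Let $\pi$ select the action $f(p(h),h)$ at $h$. This action is a Borel function of $h$ and of the values of $\theta^\star$ at the prefixes of $h$. So $\pi$ is universally measurable, and it is Borel when $\theta^\star$ is. By construction, $D^{p(h)}(h)$ is greatest in $K(h)$ for every $h$.

Fix $h\in\cH_t$. Let $H_s$ be the random history of length $s$ under $D^\pi(h)$, and for finite $s$ with $t\le s\le T$ define
\[
\nu_s=\mathbb E\big[D^{p(H_s)}(H_s)\big].
\]
This is the law of the trajectory when no change of plan is allowed after time $s$. For $s<T$, the action of $\pi$ at $H_s$ is the action prescribed by the plan $p(H_s)$. Conditioning on $H_s$ therefore gives
\[
\nu_s=\mathbb E\big[D^{p(H_s)}(H_{s+1})\big].
\]
The integrand is either equal to $D^{p(H_{s+1})}(H_{s+1})$ or strictly worse than it. By Lemma~\ref{lem:integral}(ii), $\nu_s\preceq\nu_{s+1}$.

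If $T$ is finite, then $\nu_t\preceq\nu_T=D^\pi(h)$. If $T$ is infinite, then $\nu_s$ and $D^\pi(h)$ have the same marginal on $\cH_s$. Hence $\nu_s\to D^\pi(h)$ weakly, and semicontinuity again gives $\nu_t\preceq D^\pi(h)$. Since $\nu_t=D^{p(h)}(h)$ is greatest in $K(h)$, the policy $\pi$ is optimal at $h$.
\end{proof}

\section{Conclusion}

We showed that totality, weak consistency and quasiconvexity are exactly what a preorder needs in order to guarantee deterministic optimal policies in finite Direct Preference Processes. Under upper semicontinuity, allowing stochastic policies admits no further preferences, the admissible objectives on finite outcome sets are the layered ones, and the guarantee extends to infinite processes.

Two classification problems remain open. We have not characterized the intransitive relations that guarantee optimal policies. Nor have we characterized the preorders that guarantee only stochastic ones, which exist by Example~\ref{ex:needed} and are never upper semicontinuous. On the practical side, the policies we construct remember which plan is in force. It would be useful to know how much memory this requires, and whether the layers of an objective can be learned from comparisons.

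\begin{thebibliography}{99}
\small

\bibitem[Aumann(1964)]{Aumann1964}
R.~J. Aumann. Mixed and behavior strategies in infinite extensive games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.

\bibitem[Benyamine et~al.(2026)]{Benyamine2026}
A.~Benyamine, J.~Grand-Cl\'ement, M.~Petrik, M.~I. Jordan and A.~Durmus. On the existence of uniformly optimal policies for MDPs under epistemic uncertainty. arXiv:2612.31397, 2026.

\bibitem[Bertsekas and Shreve(1978)]{Bertsekas1978}
D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem[Bosi and Mehta(2002)]{Bosi2002}
G.~Bosi and G.~B. Mehta. Existence of a semicontinuous or continuous utility function: a unified approach and an elementary proof. \emph{Journal of Mathematical Economics}, 38, 2002.

\bibitem[Brown and Purves(1973)]{Brown1973}
L.~D. Brown and R.~Purves. Measurable selections of extrema. \emph{Annals of Statistics}, 1, 1973.

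\bibitem[Cola\c{c}o Carr et~al.(2024)]{Carr2024}
J.~Cola\c{c}o Carr, P.~Panangaden and D.~Precup. Conditions on preference relations that guarantee the existence of optimal policies. In \emph{AISTATS}, 2024. arXiv:2311.01990.

\bibitem[Cola\c{c}o Carr et~al.(2026)]{Carr2026}
J.~Cola\c{c}o Carr, P.~Panangaden, D.~Precup and B.~Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.

\bibitem[Gimbert and Kelmendi(2023)]{Gimbert2023}
H.~Gimbert and E.~Kelmendi. Submixing and shift-invariant stochastic games. \emph{International Journal of Game Theory}, 52, 2023.

\bibitem[Hammond(1988)]{Hammond1988}
P.~J. Hammond. Consequentialist foundations for expected utility. \emph{Theory and Decision}, 25, 1988.

\bibitem[Hausner(1954)]{Hausner1954}
M.~Hausner. Multidimensional utilities. In \emph{Decision Processes}. Wiley, 1954.

\bibitem[Huntley and Troffaes(2011)]{Huntley2011}
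N.~Huntley and M.~C.~M. Troffaes. Subtree perfectness, backward induction, and normal-extensive form equivalence for single agent sequential decision making under arbitrary choice functions. arXiv:1109.3607, 2011.

\bibitem[Kallenberg(2002)]{Kallenberg2002}
O.~Kallenberg. \emph{Foundations of Modern Probability}, second edition. Springer, 2002.

\bibitem[Kechris(1995)]{Kechris1995}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Marthe et~al.(2023)]{Marthe2023}
A.~Marthe, A.~Garivier and C.~Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.

\bibitem[Mashiah-Yaakovi(2015)]{Mashiah2015}
A.~Mashiah-Yaakovi. Correlated equilibria in stochastic games with Borel measurable payoffs. \emph{Dynamic Games and Applications}, 5, 2015.

\bibitem[Mitten(1974)]{Mitten1974}
L.~G. Mitten. Preference order dynamic programming. \emph{Management Science}, 21, 1974.

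\bibitem[Pires et~al.(2025)]{Pires2025}
B.~\'A. Pires et~al. Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028, 2025.

\bibitem[Rader(1963)]{Rader1963}
T.~Rader. The existence of a utility function to represent preferences. \emph{Review of Economic Studies}, 30, 1963.

\bibitem[Sch\"al(1975)]{Schal1975}
M.~Sch\"al. On dynamic programming: compactness of the space of policies. \emph{Stochastic Processes and their Applications}, 3, 1975.

\bibitem[Shakerinava et~al.(2025)]{Shakerinava2025}
M.~Shakerinava, S.~Ravanbakhsh and A.~Oberman. Beyond scalar rewards: an axiomatic framework for lexicographic MDPs. arXiv:2505.12049, 2025.

\bibitem[\v{S}m\'id(2026)]{Smid2026}
M.~\v{S}m\'id. When expectation is not enough: solution of sequential decision problems with general decision criteria. arXiv:2612.20137, 2026.

\bibitem[Sobel(1975)]{Sobel1975}
M.~J. Sobel. Ordinal dynamic programming. \emph{Management Science}, 21, 1975.

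\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:integral}}

\begin{proof}
\textit{Part (i).} This is a form of Jensen's inequality for quasiconvex functions. The set $L=\{A:\varphi(A)<c\}$ is open by semicontinuity and convex by Lemma~\ref{lem:mix}(i). Since $\Dist(\Omega)$ is second countable, $L$ is a countable union of sets $N_j$, each defined by finitely many strict inequalities on integrals of bounded continuous functions.

Up to a null set, partition $Z$ into measurable sets $Z_j$ on which $A_z\in N_j$. Discard the null parts and renumber, so that $p_j=\lambda(Z_j)>0$. Strict inequalities are preserved by averaging, so the conditional average $A^j$ of $A_z$ over $Z_j$ lies in $N_j\subseteq L$. If there are finitely many parts, convexity finishes the proof. Otherwise,
\[
R_n=\frac{p_1A^1+\sum_{j>n}p_jA^j}{p_1+\sum_{j>n}p_j}\longrightarrow A^1,
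\]
so $R_n\in L$ for large $n$. Then $\int A_z\,d\lambda$ is a finite mixture of $R_n,A^2,\dots,A^n$, and it lies in $L$.

\textit{Part (ii).} Up to a null set, partition $Z$ into $Z_0=\{z:A_z=B_z\}$ and countably many measurable sets $Z_j$, $j\ge1$, with $p_j=\lambda(Z_j)>0$, such that
\[
\varphi(A_z)<q_j<\varphi(B_z)\quad\text{on }Z_j
\]
for some rational $q_j$. Let $A^j$ and $B^j$ be the conditional averages over $Z_j$. By part (i), $A^j\prec B_z$ for every $z\in Z_j$.

The strong law of large numbers, applied to a countable convergence-determining family of bounded continuous functions, provides $z_1,z_2,\ldots\in Z_j$ with $\frac1n\sum_{i\le n}B_{z_i}\to B^j$ weakly. For any $C$, Lemma~\ref{lem:mix}(ii) gives
\[
p_jA^j+(1-p_j)C\preceq\frac{p_j}{n}\sum_{i\le n}B_{z_i}+(1-p_j)C.
\]
By semicontinuity, $p_jA^j+(1-p_j)C\preceq p_jB^j+(1-p_j)C$. Consequently, the distributions
\[
M_n=\int_{Z_0}A_z\,d\lambda+\sum_{1\le j\le n}p_jB^j+\sum_{j>n}p_jA^j
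\]
satisfy $M_0\preceq M_1\preceq\cdots$. We have $M_0=\int A_z\,d\lambda$ and $M_n\to\int B_z\,d\lambda$, so semicontinuity completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plans}}

We use three published results. In each of them, $Y$ and $Z$ are Polish spaces.
\begin{itemize}
\item[(M1)] There is a Borel map $\kappa:\Dist(Y\times Z)\times Y\times[0,1]\to Z$ such that, for each $\mu$ and for $\xi$ uniform on $[0,1]$, the law of $\kappa(\mu,y,\xi)$ is a version of the conditional law under $\mu$ of the second coordinate given that the first is $y$. This combines \citet[Corollary~7.27.1]{Bertsekas1978} with \citet[Lemma~3.22]{Kallenberg2002}.
\item[(M2)] Let $\Gamma\subseteq Y\times Z$ be Borel, and let an upper semicontinuous $\varphi:Z\to\mathbb R$ attain its maximum on every section $\Gamma_y$. Then a maximizer $m(y)\in\Gamma_y$ can be chosen universally measurably \citep[Proposition~7.50]{Bertsekas1978}. If the sections are compact, $m$ can be chosen Borel \citep[Corollary~1]{Brown1973}.
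\item[(M3)] Let $Y'\subseteq Y$ and $W\subseteq Y'\times Z$ be Borel, and let $\lambda\in\Dist(Z)$ satisfy $\lambda(W_y)>0$ for all $y\in Y'$. Then $W$ contains the graph of a Borel map from $Y'$ to $Z$ \citep[Corollary~18.7]{Kechris1995}.
\end{itemize}

\begin{proof}
\textit{Step 1: the feasible laws.} Write $h_s$ and $a_s$ for the history and action at time $s$ of a trajectory. For $h\in\cH_t$, a law $\mu$ lies in $K(h)$ if and only if $\mu(h_t=h)=1$ and
\begin{equation}\label{eq:feasible}
\int w(h_{s+1})\,d\mu=\iint w(h_s\cdot(a_s,o))\,\rho(do\mid h_s,a_s)\,d\mu
\end{equation}
for all $t\le s<T$ and all bounded continuous $w$ on $\cH_{s+1}$. Necessity is clear. For sufficiency, the policy that draws $a_s$ from its conditional law under $\mu$ given $h_s$ reproduces the marginal of $\mu$ on each $\cH_s$, by induction on $s$. It is enough to impose \eqref{eq:feasible} for a countable measure-determining family of functions $w$. Hence $\Gamma=\{(h,\mu):\mu\in K(h)\}$ is Borel. By (M2), there is a universally measurable choice $m(h)$ of a greatest element of $K(h)$.

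\textit{Step 2: deterministic plans.} We represent a stochastic policy as a mixture of deterministic ones, following \citet{Aumann1964}. Let $\lambda$ be the product of uniform laws on $[0,1]^{\mathbb N}$, and put $\Theta=\Dist(\Omega)\times[0,1]^{\mathbb N}$. For $s<T$ and $h_s\in\cH_s$, define
\[
f((\mu,z),h_s)=\kappa_s(\mu_s,h_s,z_s),
\]
where $\mu_s$ is the marginal of $\mu$ on $\cH_s\times\cA$ and $\kappa_s$ is given by (M1). On terminal histories, let $f$ be constant. When $z$ has law $\lambda$, the seed $z_s$ is independent of the history generated up to time $s$. By the sufficiency argument of Step~1,
\[
\mu=\int D^{(\mu,z)}(h)\,d\lambda(z)\quad\text{for all }(h,\mu)\in\Gamma.
\]
Lemma~\ref{lem:integral}(i), with $c=\varphi(\mu)$, shows that the set of $z$ satisfying $\varphi(D^{(\mu,z)}(h))\ge\varphi(\mu)$ has positive measure. This condition is Borel in $(h,\mu,z)$, so (M3) provides a Borel choice $z(h,\mu)$ of such a seed on $\Gamma$. The map
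\[
\theta^\star(h)=\big(m(h),\,z(h,m(h))\big)
\]
has the required property. It is universally measurable, and it is Borel if $m$ is.

\textit{Step 3: compactness.} It remains to show that each $K(h)$ is compact under the hypotheses of Theorem~\ref{thm:infinite}(ii). Then $\varphi$ attains its maximum on $K(h)$, and (M2) gives a Borel $m$. Compactness results of this kind go back to \citet{Schal1975}, and we include the short argument. Fix $h\in\cH_t$. By Prokhorov's theorem, it suffices to show that $K(h)$ is closed and that its marginals on each $\cH_s$ are tight.

Suppose that $\cA$ is finite. For $s\ge t$, the marginal on $\cH_s$ of any $\mu\in K(h)$ is at most $|\cA|^{s-t}$ times the marginal under the uniform policy. This gives tightness. The domination passes to weak limits, and bounded continuous functions are dense in $L^1$ of the dominating measure. So along a weakly convergent sequence in $K(h)$, the integrals of all bounded Borel functions of $h_s$ converge to their integrals under the limit, for every $s$. Thus \eqref{eq:feasible} passes to the limit, as does the closed condition $\mu(h_t=h)=1$.

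Suppose instead that $\cA$ is compact and $\rho$ is weakly continuous. For compact $Q\subseteq\cH_s$, the family $\{\rho(\cdot\mid h_s,a):h_s\in Q,\ a\in\cA\}$ is compact and hence tight. Tightness of the marginals follows by induction on $s$. The function
\[
(h_s,a)\mapsto\int w(h_s\cdot(a,o))\,\rho(do\mid h_s,a)
\]
is bounded and continuous whenever $w$ is \citep[Proposition~7.30]{Bertsekas1978}. Both sides of \eqref{eq:feasible} are therefore continuous in $\mu$, and $K(h)$ is closed.
\end{proof}

\end{document}
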